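# A Linear-Time Algorithm for Finding Optimal Gain-Ratio Multiple-Split Tests on Hierarchies of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ training examples and an attribute with a hierarchy of $n$ categories, we seek the multiple-split test with the largest gain-ratio. Almuallim, Akiba and Kaneda solved this problem for trees in time $O((q+kd)m)$, where $q$ is the number of classes, $k$ the branching factor and $d$ the height. They left directed acyclic hierarchies open. We give a deterministic algorithm for all directed acyclic hierarchies. With unit-cost real arithmetic it runs in time $2^{O(w)}(n+m)$, where $w$ is the treewidth of the hierarchy. For trees, and for every fixed treewidth, the time is thus linear and independent of $q$, $k$ and $d$. We also show that the problem is NP-hard on every minor-closed family of unbounded treewidth.

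## Motivation

The values of an attribute often come with a hierarchy of more general categories. A decision tree can use it through a *multiple-split* test, whose outcomes are categories that partition the values. There may be exponentially many such tests, and a learner must choose among them at every node that it grows.

For tree-shaped hierarchies, Almuallim, Akiba and Kaneda (1996) proved that a weighted form of cost-complexity pruning (Breiman et al. 1984) produces a test that maximizes the gain-ratio (Quinlan 1986). Their running time is $O((q+kd)m)$. Maximum-ratio rooted subtrees were later found in time $O(n\log n)$ (Klau et al. 2003) and then $O(n)$ (Carlson & Eppstein 2006). Together with a table of class counts, the latter result solves the problem in time $O(m+qn)$. Merging sparse counts from smaller subtrees into larger ones gives $O(n+m\log m)$ instead. Two difficulties remain:

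- The entropy of every category is needed before the optimization can begin. With many classes, this dominates the cost.
- Many hierarchies are not trees. A *Square*, for instance, is both a *Rectangle* and a *Rhombus*. Class counts can then no longer be summed over children, and tests no longer correspond to prunings. Almuallim et al. posed this case as an open direction.

We overcome both. Our algorithm finds an optimal test in time $2^{O(w)}(n+m)$ on a directed acyclic hierarchy of treewidth $w$, for any number of classes (Theorem 1). On trees this is $O(n+m)$, and it becomes $O(m)$ if the tree is preprocessed and the examples are kept in leaf order. As in the earlier work, real arithmetic has unit cost. Among minor-closed families, bounded treewidth is the limit: all other such families give an NP-hard problem (Theorem 2).

The main new step computes all $n$ entropies without forming the $qn$ class counts. On trees, a variant of the counting method of Hui (1992) suffices, as the appendix shows. In general we need a way to add tables along tree paths. It builds on factorization forests (Simon 1990), their top-down form for trees (Colcombet 2007), and their use for fast evaluation of automata (Bojańczyk & Parys 2010).

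For the optimization we use the parametric view of ratios (Dinkelbach 1967; Megiddo 1979) and tree contraction (Miller & Reif 1985). Shrinking an instance during the parameter search is a known idea. Fernández-Baca and Slutzki (1997) obtained linear-time parametric search on weighted graphs of fixed treewidth, and Carlson and Eppstein use medians much as we do. We prove the version that we need, including its dependence on $w$.

The next section defines the problem. Two sections of tools follow, then the algorithm and its complexity, and finally some extensions.

## Problem Definition

A *hierarchy* $H$ is a directed acyclic graph on $n$ *categories*, with arcs from general to specific. It may have several top categories. Its sinks are called *leaves*. Let $D(g)$ be the set of categories reachable from $g$, including $g$, and put $D(A)=\bigcup_{g\in A}D(g)$. Categories $g,g'$ *overlap* if $D(g)\cap D(g')\ne\emptyset$. This is the same as having a leaf in common.

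A *cut* is a set $C$ of categories such that every leaf lies in $D(g)$ for exactly one $g\in C$. It defines a test with one outcome per member. On trees this agrees with the definition of Almuallim et al.

The sample $S$ has $m$ examples. Each has a leaf as its value and a class in $\{1,\dots,q\}$, where $q\le m$. Let $m_g$ count the examples with value in $D(g)$, and let $m_{g,c}$ count those of class $c$ among them. Write
$$f(z)=z\log_2 z,\qquad f(0)=0,\qquad \Phi(g)=\sum_c f(m_{g,c}).$$
Let $Ent(S)$ be the class entropy of $S$. The class entropy $MI(C)$ left after the test and the split information $Sp(C)$ are given by
$$m\,MI(C)=\sum_{g\in C}\bigl(f(m_g)-\Phi(g)\bigr),\qquad m\,Sp(C)=f(m)-\sum_{g\in C}f(m_g).$$
A cut is *proper* if $Sp(C)>0$, that is, if $m_g<m$ for all its members. Its gain-ratio is then
$$GR(C)=\frac{Ent(S)-MI(C)}{Sp(C)}.$$
We assume that at least two values occur in $S$, so the cut $C_0$ consisting of all leaves is proper. The problem is:

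> Given $H$ and $S$, find a proper cut of largest gain-ratio.

We work on a random-access machine. A real arithmetic operation, a comparison, or an evaluation of $f$ at one of $0,\dots,m$ costs one step.

## Tree Decompositions of a Hierarchy

A *tree decomposition* of $H$ is a tree $T$ with a *bag* $B_t$ of categories at each node $t$. The two ends of every arc share a bag, and the bags containing any one category form a nonempty connected part of $T$. The *width* is the largest bag size minus one, and the *treewidth* $w$ is the least possible width. We use the standard separation property:

> If $st$ is an edge of $T$, and $g,g'$ occur in bags on opposite sides of it, then every undirected walk in $H$ from $g$ to $g'$ meets $B_s\cap B_t$.

Given an integer $j$, the algorithm of Korhonen (2021) takes time $2^{O(j)}n$ and either returns a decomposition of width at most $2j+1$ or reports that $w>j$. Trying successive values of $j$ gives bags of size at most $2w+2$ in time $2^{O(w)}n$.

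We root $T$ and call its childless nodes *tips*. For each category $g$ we attach a new tip $t_g$, with bag $\{g\}$, to a node whose bag contains $g$. This tip is the *home* of $g$. By duplicating bags and adding empty tips, we arrange that every inner node has exactly two children and every tip is a home or is empty. The tree has $2^{O(w)}n$ nodes. Write $T_t$ for the subtree rooted at $t$.

Reachability between members of the same bag is computed in two passes, as in (Chaudhuri & Zaroliagis 2000). Going up, take the transitive closure of the arcs inside $B_t$ and the children's relations restricted to $B_t$. Going down, add the parent's final relation restricted to $B_t$, and close again. This is correct because a path can pass between the two sides of an edge $st$ only through $B_s\cap B_t$.

The same method finds the overlapping pairs in each bag. Add a reversed copy of $H$, with an arc from every $g$ to its copy $\bar g$, and double the bags. Then $g$ overlaps $g'$ exactly when $g$ reaches $\bar g'$. Both computations take time polynomial in $w$ per node.

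Put $A_t(g)=D(g)\cap B_t$. For adjacent nodes $s,t$ and $A\subseteq B_s$, define
$$\tau_{s,t}(A)=B_t\cap D(A\cap B_t).$$
This uses only reachability within $B_t$. For arbitrary $s,t$, let $\tau_{s,t}$ be the composition of these maps along the path from $s$ to $t$.

**Lemma 1:** *Let $st$ be an edge of $T$, with $t_g$ on the side of $s$.*

*(i) $A_t(g)=\tau_{s,t}(A_s(g))$.*

*(ii) Let $g'$ occur in a bag on the side of $t$. Then $g$ and $g'$ overlap if and only if some $b\in B_s\cap B_t$ is reachable from one of them and overlaps the other.*

**Proof:** A directed path from $g$ into $B_t$ meets $B_s\cap B_t$, which gives (i). If $g$ and $g'$ overlap, their paths to a common descendant form an undirected walk between them. A point where this walk meets $B_s\cap B_t$ serves as $b$. The converse is immediate. □

By induction, $A_v(g)=\tau_{u,v}(A_u(g))$ whenever $u$ lies on the path from $t_g$ to $v$.

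## Adding Tables along Paths

In this section $T$ is any rooted tree with $N$ nodes. Each node $t$ has a nonempty set $Q_t$ of at most $Q$ states. Each edge carries an arbitrary map between state sets in each direction, and $\tau_{s,t}:Q_s\to Q_t$ is again the composition along the path.

A *segment* $(u,v)$ is the path from a node $u$ down to a proper descendant $v$. A *request* is a segment together with a table $W:Q_u\times Q_v\to\mathbb R$. To each edge $(s,t)$ of its segment, with $s$ the parent, it *delivers* the table
$$(a,b)\mapsto W(\tau_{s,u}(a),\tau_{t,v}(b))\qquad(a\in Q_s,\ b\in Q_t).\tag{1}$$
We want the sum $X_{s,t}$ of all tables delivered to each edge.

If the maps were bijections, we could name the states consistently throughout the tree and use prefix sums. The proof below divides the tree into parts in which no further states are merged, and uses prefix sums there.

**Lemma 2:** *After $O(Q^2N)$ preprocessing, the maps $\tau_{u,v}$ and $\tau_{v,u}$ of any segment can be found in time $O(Q^2)$. For $p$ requests, all tables $X_{s,t}$ can be found in time $O(Q^3(N+p))$.*

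**Proof:** Define the *rank* of a segment $(u,v)$ as $|\mathrm{im}\,\tau_{u,v}|+|\mathrm{im}\,\tau_{v,u}|$. Let $\rho$ bound the rank of every edge. Initially $\rho=2Q$.

*Marking.* Mark the root and visit the other nodes from the top down. Let $h(t)$ be the nearest marked proper ancestor of $t$. Compute and store $\tau_{h(t),t}$ and $\tau_{t,h(t)}$, and mark $t$ if $(h(t),t)$ has rank less than $\rho$.

The marked nodes form a tree $T'$ with edges $(h(t),t)$, all of rank at most $\rho-1$. We treat $T'$ recursively with this bound. Since ranks are at least 2, no edge is left after at most $2Q$ levels. Every level has at most $N$ nodes.

Let $t$ be unmarked, with parent $u$, and put $h=h(t)$. We have
$$\tau_{h,t}=\tau_{u,t}\circ\tau_{h,u},\qquad \tau_{t,h}=\tau_{u,h}\circ\tau_{t,u}.$$
So each image size for $(h,t)$ is at most the corresponding one for $(u,t)$. But $(h,t)$ has rank at least $\rho$ and $(u,t)$ has rank at most $\rho$, so both pairs of sizes are equal. Hence $\tau_{h,t}$ and $\tau_{u,t}$ have the same image, and $\tau_{u,h}$ is injective on the image of $\tau_{t,u}$.

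In time $O(Q)$ we can therefore choose $\beta_t:Q_u\to Q_h$ and $\gamma_t:Q_h\to Q_u$ with $\tau_{h,t}\circ\beta_t=\tau_{u,t}$ and $\gamma_t\circ\tau_{t,h}=\tau_{t,u}$. Composing with the maps between $t$ and $v$ gives
$$\tau_{u,v}=\tau_{h,v}\circ\beta_t,\qquad \tau_{v,u}=\gamma_t\circ\tau_{v,h}\qquad\text{for all }v\in T_t.\tag{2}$$

*Finding maps.* Call a segment *local* if none of its interior nodes is marked. The maps of a single edge are given. For a longer local segment $(u,v)$, let $t$ be the child of $u$ on it. Then $t$ is unmarked and $h(t)=h(v)$, so (2) yields both maps from stored ones in time $O(Q)$.

Any other segment splits, at its first and last marked nodes, into at most two local segments and at most one segment of $T'$. The last marked node $v'$ is $v$ or $h(v)$. The first is $u$ if $u$ is marked, and otherwise it is the child of $h(u)$ in $T'$ on the way to $v'$. An ancestor at a given depth can be found in constant time after linear preprocessing (Bender & Farach-Colton 2004). A query thus costs $O(Q)$ per level, which proves the first claim.

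*Reducing to local requests.* Formula (1), applied to a subsegment $(s,t)$, defines a restricted request. On that subsegment it delivers the same tables as the original. So we can split each request as above in time $O(Q^2)$, and process the at most $p$ middle parts recursively in $T'$. The table returned for an edge $(h(t),t)$ of $T'$ is then treated as a request on the local segment $(h(t),t)$ of $T$. This leaves at most $N+2p$ local requests.

*Processing local requests.* Let such a request have table $W$ and nodes $t_0,\dots,t_r$ from the top down. Deliver its tables directly to its first edge and its last two edges, once to each distinct edge. If $r\le3$, nothing remains.

Otherwise the remaining edges are $(t_{i-2},t_{i-1})$ for $3\le i\le r-1$. Put $h=h(t_1)=\dots=h(t_r)$, and define on $Q_h\times Q_h$
$$W^*(x,y)=W(\gamma_{t_1}(x),\tau_{h,t_r}(y)).$$
By (2), applied at the unmarked nodes $t_1$ and $t_i$, the table due to $(t_{i-2},t_{i-1})$ is
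$$(a,b)\mapsto W^*(\tau_{t_{i-2},h}(a),\beta_{t_i}(b)).\tag{3}$$
The two inner maps in (3) are stored, and they depend only on the node $t_i$. It is therefore enough to know, at each unmarked node $t$, the sum $Z_t$ of $W^*$ over the requests that have $t$ among $t_3,\dots,t_{r-1}$.

To obtain these sums, deposit $W^*$ at $t_{r-1}$ and $-W^*$ at $t_2$. Within each connected component of unmarked nodes, $h$ is constant, and $Z_t$ is the sum of that component's deposits at or below $t$. One upward pass computes every $Z_t$. Finally, apply (3) to $Z_t$ at each $t$ whose parent and grandparent lie in its component.

Each level costs $O(Q^2(N+p))$, which proves the second claim. □

## Finding a Cut with Optimal Gain-Ratio

We return to the decomposition of $H$. The states at $t$ are the subsets of $B_t$, so $Q\le 2^{2w+2}$.

**Step I:** Build $T$, the relations within its bags, and the maps on its edges. Carry out the preprocessing of Lemma 2.

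Next we compute the entropies. A class will cause work in proportion to its number of examples, however many categories it reaches. It is convenient to allow weights.

**Lemma 3:** *Let $p$ items be given, each with a leaf of $H$, a class in $\{1,\dots,p\}$ and a real weight. Let $\omega_{g,c}$ be the total weight of the class-$c$ items with leaf in $D(g)$. Suppose that $\varphi(0)=0$, and that $\varphi$ can be evaluated in constant time at the total weight of any set of items. Then $\sum_c\varphi(\omega_{g,c})$ can be computed for all $g$ in time $2^{O(w)}(n+p)$.*

**Proof:** For leaves $g$, group the items by leaf and class and compute the sums directly. For the other categories, place each item at the home of its leaf.

*One class.* Fix a class $c$ with $p_c>0$ items. A *fork* is a node of $T$ whose two child subtrees both contain items of class $c$. Let $U_c$ consist of the root, the homes holding such items, the forks, and the children of forks. Then $|U_c|\le4p_c$. Join each non-root member to its nearest proper ancestor in $U_c$.

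In the resulting tree, a fork has the same two children as in $T$. Every other inner node $u$ has a single child $v$, and the *gap* $T_u\setminus T_v$ contains no item of class $c$. Every tip without such items lies in exactly one gap, the one belonging to its lowest ancestor in $U_c$.

All trees $U_c$ can be built in time $O(|T|+p)$. Bucket the items by the preorder of their homes, and distribute them stably by class. The forks are the lowest common ancestors of consecutive distinct homes. Each is found in constant time after linear preprocessing (Harel & Tarjan 1984), and a scan with a stack links them.

For $u\in U_c$ and $A\subseteq B_u$, say that an item at the tip $t$ is *seen* if $\tau_{u,t}(A)\neq\emptyset$. Let $\mathrm{in}_u(A)$ and $\mathrm{out}_u(A)$ be the weights of the seen class-$c$ items inside and outside $T_u$. At a home, $\mathrm{in}_u$ is immediate, and at the root $\mathrm{out}_u=0$. With children taken in $U_c$,
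$$\mathrm{in}_u(A)=\sum_{v\text{ child of }u}\mathrm{in}_v(\tau_{u,v}(A)),$$
$$\mathrm{out}_v(A)=\mathrm{out}_u(\tau_{v,u}(A))+\mathrm{in}_{v'}(\tau_{v,v'}(A)).$$
In the second line $v$ is a child of $u$. The last term is present only if $u$ is a fork, and $v'$ is then its other child. By Lemma 2, these tables cost $2^{O(w)}p_c$ time.

Suppose $t_g$ lies in the gap $T_u\setminus T_v$. The path from $t_g$ to a class-$c$ item either leaves $T_u$ through $u$ or enters $T_v$ through $v$. Also, a leaf $\ell$ belongs to $D(g)$ exactly when $A_{t_\ell}(g)\ne\emptyset$. Lemma 1(i) gives
$$\omega_{g,c}=\mathrm{out}_u(A_u(g))+\mathrm{in}_v(A_v(g)).$$
For every gap we accordingly issue a request on $(u,v)$ with table
$$W(a,b)=\varphi(\mathrm{out}_u(a)+\mathrm{in}_v(b)).$$

*All classes together.* There are $O(p)$ requests. Compute the tables $X_{s,t}$ by Lemma 2.

A tip $t_g$ lies in $T_u\setminus T_v$ exactly when the segment $(u,v)$ has an edge $(s,t)$ with $t_g$ in the subtree of the sibling of $t$. This edge is then unique. The table delivered to it takes the value $W(A_u(g),A_v(g))$ at $(A_s(g),A_t(g))$. Hence, for every non-leaf $g$,
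$$\sum_c\varphi(\omega_{g,c})=\sum_{(s,t)}X_{s,t}(A_s(g),A_t(g)),\tag{4}$$
where $s$ ranges over the proper ancestors of $t_g$, and $t$ is the child of $s$ whose subtree does not contain $t_g$.

One downward pass evaluates (4) for all $g$. Put $\Gamma_{\mathrm{root}}=0$. For a child $t'$ of $s$ with sibling $t$, put
$$\Gamma_{t'}(A)=\Gamma_s(A')+X_{s,t}(A',\tau_{s,t}(A')),\qquad A'=\tau_{t',s}(A).$$
By Lemma 1(i), $\Gamma_{t_g}(\{g\})$ is the right side of (4). □

**Step II:** Apply Lemma 3 to the examples, with unit weights. Taking $\varphi$ to be the identity gives every $m_g$, and taking $\varphi=f$ gives every $\Phi(g)$.

We now turn to the ratio. Put $y_g(\lambda)=\Phi(g)-f(m_g)+\lambda f(m_g)$ and
$$Score_\lambda(C)=m\bigl(Ent(S)-MI(C)-\lambda\,Sp(C)\bigr)=m\,Ent(S)-\lambda f(m)+\sum_{g\in C}y_g(\lambda).$$
For a proper cut this is a strictly decreasing affine function of $\lambda$, with its zero at $GR(C)$. Let $F(\lambda)$ be its maximum over proper cuts, and let $\lambda^*$ be the optimal gain-ratio. Then $F(\lambda)$ has the sign of $\lambda^*-\lambda$.

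Call $g$ *eligible* if it is not a leaf and $m_g<m$. A *packing* is a set of pairwise non-overlapping eligible categories. Adding the leaves outside $D(P)$ to a packing $P$ gives a proper cut $C$, and every proper cut arises once in this way. Moreover,
$$Score_\lambda(C)=Score_\lambda(C_0)+\sum_{g\in P}z_g(\lambda),\qquad z_g=y_g-\sum_{\text{leaves }\ell\in D(g)}y_\ell.$$

The *signature* $\sigma_t(P)$ assigns a value to each $b\in B_t$. The value is 2 if $b\in D(P)$. Otherwise it is 1 if $b$ overlaps a member of $P$, and 0 if it does not. There are at most $K=3^{2w+2}$ signatures at a node. The next lemma shows that we need not record which member of $P$ reaches $b$.

**Lemma 4:** *Let $s$ have children $t,t'$, and let $P,P'$ be packings whose homes lie in $T_t,T_{t'}$ respectively.*

*(i) $\sigma_s(P)$ is determined by $\sigma_t(P)$ and the relations within $B_s$.*

*(ii) $P\cup P'$ is a packing if and only if $\sigma_s(P)+\sigma_s(P')\le2$ throughout $B_s$. Its signature at $s$ is the pointwise maximum of the two.*

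**Proof:** Let $b$ range over $B_s\cap B_t$, with values given by $\sigma_t(P)$. By Lemma 1, a category $g'\in B_s$ lies in $D(P)$ exactly when it is reachable from some $b$ of value 2. It overlaps a member of $P$ exactly when it overlaps some $b$ of value 2 or reaches some $b$ of positive value. This proves (i).

By Lemma 1(ii), an overlap between $P$ and $P'$ gives an element of $B_s$ at which one signature is 2 and the other is positive. Conversely, such an element gives an overlap. The statement about the maximum follows from the definition. □

Let $Y_t[\sigma]$ be the maximum of $\sum_{g\in P}z_g$ over packings with homes in $T_t$ and signature $\sigma$ at $t$. At a home $t_g$ we have $Y_{t_g}[0]=0$, and $Y_{t_g}[2]=z_g$ if $g$ is eligible. Its other entries are $-\infty$. An empty tip has the single entry 0.

For a non-root node $t$, put $M_t[\sigma,\pi]=0$ if the rule in Lemma 4(i) turns the signature $\pi$ at $t$ into $\sigma$ at its parent. Put $M_t[\sigma,\pi]=-\infty$ otherwise. Lemma 4 gives
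$$Y_s[\sigma]=\max\bigl\{M_t[\sigma_1,\pi_1]+Y_t[\pi_1]+M_{t'}[\sigma_2,\pi_2]+Y_{t'}[\pi_2]\bigr\},\tag{5}$$
where the maximum is over all $\pi_1,\pi_2$ and all $\sigma_1,\sigma_2$ with $\sigma_1+\sigma_2\le2$ and $\max(\sigma_1,\sigma_2)=\sigma$. Finally,
$$F(\lambda)=Score_\lambda(C_0)+\max_\sigma Y_{\mathrm{root}}[\sigma].\tag{6}$$

**Step III:** Compute both coefficients of every $z_g$ by Lemma 3, using one item per leaf, a single class, and the identity as $\varphi$. Set up the matrices $M_t$ and the vectors at the tips.

On a tree with $L$ tips, (5) and (6) evaluate $F$ at one point in time $K^{O(1)}L$. To find $\lambda^*$ in linear total time, we shrink the tree between evaluations. We keep an open interval $I$ containing $\lambda^*$, initially the whole line, and maintain two conditions:

- (a) Every finite entry of a matrix or tip vector is affine in $\lambda$. For $\lambda\in I$, formulas (5) and (6) on the current tree give $F(\lambda)$.
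- (b) Every finite sum obtained by fully expanding (5) and (6) is the score function of some proper cut.

Let $s$ be a non-root node with children $t,t'$, where $t$ is a tip. To *rake* at $s$ is to delete $s$ and $t$, attach $t'$ to the parent of $s$, and replace $M_{t'}$ by
$$M'[\sigma,\pi_2]=\max_{\pi_1,\ \sigma_1+\sigma_2\le2}\bigl\{M_s[\sigma,\max(\sigma_1,\sigma_2)]+M_t[\sigma_1,\pi_1]+Y_t[\pi_1]+M_{t'}[\sigma_2,\pi_2]\bigr\}.$$
This substitutes the recurrence at $s$ into the recurrence at its parent.

Each of the at most $K^2$ new entries is a maximum of at most $K^3$ affine functions. The *critical values* of the rake are the points where two nonparallel functions in the same entry meet. There are at most $K^8$ of them. If none lies in $I$, then in each finite entry one function is largest throughout $I$. Keeping only that function preserves (a) and (b).

**Step IV:** While the tree has at least three tips, do the following round.

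1. Divide the non-root nodes that have a tip child by the parity of their depth. Plan one rake at each node of the larger group.
2. List the critical values of the planned rakes, with multiplicity.
3. Repeat $\lceil\log_2(2K^8)\rceil$ times, or until no listed value lies in $I$: evaluate $F$ at a median $\mu$ of the listed values in $I$. If $F(\mu)=0$, end Step IV with $\lambda^*=\mu$. Otherwise keep the open part of $I$ on the side of $\mu$ that contains $\lambda^*$.
4. Perform every planned rake that has no critical value in $I$.

When two tips remain, expand (6) into at most $K^4$ affine functions and output the largest of their zeros.

**Lemma 5:** *Step IV finds $\lambda^*$ in time $K^{O(1)}|T|$.*

**Proof:** Suppose there are $L\ge3$ tips. At most one is a child of the root, so at least $(L-1)/2$ non-root nodes have a tip child. The number $R$ of planned rakes is therefore at least $(L-1)/4\ge L/6$. Their triples $\{s,t,t'\}$ are disjoint by the parity rule, so they do not interfere.

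Each evaluation at least halves the number of listed values in $I$. This number starts at no more than $RK^8$ and so ends at no more than $R/2$. At least $R/2\ge L/12$ rakes are performed, and each removes a tip. With linear-time median selection, a round costs $K^{O(1)}L$. The costs of the rounds are thus bounded by a geometric series.

By (b), each zero computed at the end is the gain-ratio of a proper cut. By (a), one of the functions vanishes at $\lambda^*$. Hence the largest zero is $\lambda^*$. □

**Step V:** Evaluate (5) on the original tree at $\lambda^*$ and trace back a maximizing packing $P$. Return $P$ together with the leaves outside $D(P)$.

## Time Complexity Analysis

**Theorem 1:** *Let $H$ be a directed acyclic hierarchy with $n$ categories and treewidth $w$. Let $S$ have $m$ examples, with at least two distinct values and any number of classes. With unit-cost real arithmetic, Steps I–V deterministically find a proper cut of maximum gain-ratio in time $2^{O(w)}(n+m)$.*

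**Proof:** The returned cut $C$ is proper and has $Score_{\lambda^*}(C)=F(\lambda^*)=0$. Hence $GR(C)=\lambda^*$.

Both $Q$ and $K$ are $2^{O(w)}$. Step I costs $2^{O(w)}n$. Steps II and III cost $2^{O(w)}(n+m)$ by Lemma 3, and Step IV costs $2^{O(w)}n$ by Lemma 5. Step V needs one evaluation of the recurrence and one search of $H$, which has at most $wn$ arcs. □

Deep in a decision tree, the sample may be much smaller than the hierarchy. We may then report only those members of the cut that receive examples. The uncovered leaves complete the cut.

**Corollary:** *In the same model, let $H$ be a tree, and let $n'\le\min(n,dm+1)$ be the number of categories with $m_g>0$. An optimal cut can be reported in time $O(m+n')$. After $O(n)$ preprocessing of $H$, time $O(m)$ suffices for any sample listed in the left-to-right order of its leaves.*

**Proof:** Trees have treewidth 1, and categories with $m_g=0$ contribute nothing to $MI$ or $Sp$. For the first bound, climb from each example until a visited category is met, and apply Theorem 1 to the visited tree.

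For the second, build the tree formed by the observed leaves and their lowest common ancestors, as in Lemma 3. This takes time $O(m)$ and gives fewer than $2m$ nodes. Every category with $m_g>0$ has the same examples as the lowest common ancestor of its observed leaves. So the cuts of the two trees induce the same partitions of $S$, and we apply Theorem 1 to the smaller tree. □

A learner needs to sort only once, since stable partitioning passes the order on to subsamples.

For unsorted input, every deterministic algorithm needs $\Omega(m)$ time. Let the root have children $g,\ell_3$, and let $g$ have children $\ell_1,\ell_2$. Put one example at each of $\ell_2,\ell_3$ and the rest at $\ell_1$, all of class 1. Suppose that some example at $\ell_1$ is not read. If we change it to a class-2 example at $\ell_3$, the two proper cuts have the same positive gain, so only $\{g,\ell_3\}$ is optimal. If we change it to a class-2 example at $\ell_2$, the gain-ratio of that cut tends to 0 as $m$ grows, while that of $\{\ell_1,\ell_2,\ell_3\}$ tends to $1/3$. For large $m$ the algorithm errs on one of these inputs.

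Exact logarithms are needed only for exact optimality. Suppose $f(1),\dots,f(m)$ are rounded with error at most $\delta\le1/(m+1)$. Then $m(Ent(S)-MI(C))$ changes by at most $(3m+1)\delta$, and $m\,Sp(C)$ by at most $(m+1)\delta$. A proper cut has $m\,Sp(C)\ge f(m)-f(m-1)\ge2$ and $0\le GR(C)\le1$. Running the algorithm on the rounded values therefore gives a cut whose gain-ratio is within $O(m\delta)$ of the optimum.

It remains to see why some restriction on the hierarchy is needed.

**Theorem 2:** *Let $\mathcal G$ be a minor-closed family of undirected graphs, and consider the hierarchies whose underlying graphs lie in $\mathcal G$. If $\mathcal G$ has bounded treewidth, an optimal cut can be found in $O(n+m)$ unit-cost operations. Otherwise finding one is NP-hard, even with two classes and height 1.*

**Proof:** The first case is Theorem 1. Graphs that exclude a fixed planar minor have bounded treewidth (Robertson & Seymour 1986), so in the second case $\mathcal G$ contains all planar graphs. Finding a maximum independent set in a planar graph is NP-hard (Garey, Johnson & Stockmeyer 1976).

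Let $G$ be a planar graph with $E\ge1$ edges and no isolated vertices. Make a category for each vertex. For each edge, make a leaf below both of its ends. Give each vertex category $3E$ further leaves of its own. Put one class-1 example on every leaf, and then add an isolated leaf with one class-2 example. This hierarchy is planar.

Its cuts correspond to the independent sets $J$ of $G$. All are proper and have $MI=0$, and $Ent(S)>0$. An optimal cut therefore minimizes $Sp$. Since $f(1)=0$, it maximizes
$$\Psi(J)=\sum_{v\in J}f(3E+\deg v).$$
The degrees in $J$ sum to at most $E$, and $f'(z)=\log_2(ez)<\log_2(11E)$ on $[3E,4E]$. Since $f(3E)=E\log_2(27E^3)$, we get
$$|J|\,f(3E)\le\Psi(J)\le|J|\,f(3E)+E\log_2(11E)<(|J|+1)\,f(3E).$$
So an optimal cut gives a maximum independent set. □

## Conclusion and Extensions

An optimal gain-ratio test can be found with linearly many arithmetic operations on trees and on all hierarchies of bounded treewidth. The height, the branching factor and the number of classes do not enter the bound.

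Almuallim et al. also asked about other measures. Steps III–V need only that the numerator and the denominator are each a constant plus a sum over the cut, and that the denominator is positive on proper cuts. Theorem 1 therefore holds for any such ratio whose terms can be computed in constant time from a fixed number of the sums in Lemma 3. Examples are the criterion $(Ent(S)-MI)/(Sp+MI)$ of López de Mántaras (1991), the symmetric uncertainty $2(Ent(S)-MI)/(Ent(S)+Sp)$, and the Gini gain divided by $Sp$, for which one takes $\varphi(z)=z^2$.

We have not optimized the constant in the exponent, and we do not claim that the dependence on $w$ is the best possible. The general algorithm has not been tested in practice. Approximation on hierarchies of large treewidth is a natural next question.

## Appendix

When $H$ is a tree, Step II can be replaced by the following procedure. It adapts the corrections at lowest common ancestors that Hui (1992) used to count distinct colors.

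**Procedure** *TreeEntropies*

1. Set $\Delta[g]=0$ for every category $g$.
2. List the examples of each class in leaf order.
3. For each class $c$ that occurs:
   1. Build the tree formed by its leaves and their lowest common ancestors.
   2. Compute $m_{u,c}$ at every node $u$ of that tree, from the bottom up.
   3. At every such $u$, add $f(m_{u,c})-\sum_v f(m_{v,c})$ to $\Delta[u]$, where $v$ ranges over the children of $u$ in that tree.
4. Traverse $H$ in post-order, accumulating $m_g$ and setting $\Phi(g)=\Delta[g]+\sum_{g'\text{ child of }g}\Phi(g')$.

The nodes of the class-$c$ tree that lie in $D(g)$, if there are any, form one of its complete subtrees. Their contributions telescope to $f(m_{g,c})$. The procedure is therefore correct, and it takes time $O(n+m)$.
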